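# On plug-in local bandwidth matrices for kernel estimates of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A plug-in selector chooses the bandwidth at a point from one pilot estimate of the second derivative at that point. For convex curves and squared loss this is known to give the optimal rate. We determine how far this extends to other dimensions and losses. We consider Lipschitz convex functions of $d$ variables in white noise, smooth nonnegative radial kernels with compact support, and $L_p$ loss, $1\le p<\infty$, without boundary effects. The bandwidth matrix may be any function of the pilot Hessian alone. Such a selector can attain the minimax rate if and only if $(d+1)p(p-3)\le4$. In this range, which contains squared loss in every dimension, a closed formula attains it without logarithmic factors. For scalar or diagonal bandwidths the condition becomes $dp(p-1)\le2(p+1)$, which for squared loss means $d\le3$. We find the best rate of these restricted selectors for all $d$ and $p$.

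*AMS subject classification:* Primary 62G08; secondary 62C20, 52A41.
*Key words and phrases:* bandwidth matrix, convex functions, kernel estimates, optimal rates, pilot Hessian, white noise model.
*Short title:* Plug-in bandwidth matrices.

## 1 Introduction

The bandwidth of a kernel estimate is often chosen locally by a plug-in rule. The second derivative of the unknown function is estimated with a pilot bandwidth, and the result is inserted into a formula. Gijbels and Mammen (1998) showed that the usual rule of this kind is not rate optimal for curves whose derivative has bounded variation. They also found an exception. For convex curves and squared loss the rule is rate optimal, provided that the pilot does not oversmooth. The pilot is then not even consistent.

Is this exception a property of convexity, or an accident of dimension one and squared loss? In $d$ dimensions the pilot is a noisy Hessian matrix, and the window has a shape and an orientation as well as a size. We ask for which dimensions and losses this one matrix suffices to choose the window.

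Most optimality results for local bandwidths concern procedures that compare estimates at many scales. See Lepski, Mammen and Spokoiny (1997) for Besov classes and Cai and Low (2015) for convex curves. Dümbgen (2003) constructs multiscale confidence bands for convex curves. Datta, Mukherjee and Sen (2024) extend them to several variables with diagonal bandwidths, and note a loss when the Hessian is not diagonal. For a smooth function with definite Hessian, the asymptotically best window has the shape of the inverse square root of the Hessian (Terrell and Scott, 1992), but this says nothing about uniform performance. In multivariate convex regression the minimax squared risk is of order $n^{-4/(d+4)}$, and least squares misses this rate for $d\ge5$ (Kur, Gao, Guntuboyina and Sen, 2024). Kur and Putterman (2022) attain it up to logarithms in time $n^{O(d)}$. These two papers treat sampled data and include the boundary of the domain, which we do not.

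We study all procedures of the following form:

- the Hessian at $x$ is estimated with a deterministic scalar pilot bandwidth $g$;
- a function of this estimate, the same for all $x$, gives the bandwidth matrix at $x$.

Three difficulties arise that have little or no counterpart on the line.

(i) A convex function can have a crease along a hypersurface. Shrinking the window there in all $d$ directions is expensive in variance.

(ii) Several eigenvalues of the Hessian can be large together. The variance then depends on their product, which a bound on the integrated second derivatives does not control.

(iii) The pilot averages over creases with slightly different normals. It determines the direction of a sharp crease only up to an angle of order $\sqrt g$.

It turns out that (i) defeats scalar and diagonal bandwidths for squared loss as soon as $d\ge4$. Problem (ii) is harmless, because the integral of the relevant determinant is the volume of a gradient image. Problem (iii) sets the limit for full matrices. The largest $p$ for which the minimax $L_p$ rate can be attained is as follows.

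| $d$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| scalar or diagonal bandwidth | 3.56 | 2.41 | 2 | 1.78 | $\to1$ |
| full bandwidth matrix | 3.56 | 3.39 | 3.30 | 3.25 | $\to3$ |

Section 2 gives the model, risk bounds for random bandwidth matrices, and the minimax rates. Section 3 treats windows that cannot rotate and Section 4 windows that can. All proofs are in Section 5.

## 2 Preliminaries

We observe
$$dY(t)=m(t)\,dt+\sigma\,dW(t),\qquad t\in\mathbb R^d,\tag{2.1}$$
where $dW$ is Gaussian white noise and $\sigma\to0$. The function $m$ lies in the class $\mathcal M$ of convex functions with Lipschitz constant at most one. Let $B$ be the closed unit ball. For fixed $1\le p<\infty$ put
$$R(\hat m)=\sup_{m\in\mathcal M}E\int_B|\hat m(x)-m(x)|^p\,dx,\qquad R^*=\inf_{\hat m}R(\hat m),$$
where the infimum is over all estimators. We call $\hat m$ *rate optimal* if $R(\hat m)=O(R^*)$. Observing on $\mathbb R^d$ only serves to remove boundary effects. Our explicit plug-in estimates use the data within distance $g$ of $x$.

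Throughout we assume

> **(K1)** $K$ and $L$ are radially symmetric, twice continuously differentiable probability densities, positive in the interior of $B$ and zero outside.

For a positive definite matrix $H$ let $K_H(v)=K(H^{-1}v)/\det H$ and $\hat m_H(x)=\int K_H(x-t)\,dY(t)$. We use a version that is continuous in $(x,H)$. The function
$$\Delta(x,v)=\tfrac12\{m(x+v)+m(x-v)\}-m(x)$$
is even, convex and nonnegative in $v$. The bias and standard deviation of $\hat m_H(x)$ are
$$b(x,H)=\int K(y)\Delta(x,Hy)\,dy\ge0,\qquad s(H)=\sigma\|K\|_2(\det H)^{-1/2}.$$

With $L_g(v)=g^{-d}L(v/g)$, the pilot Hessian is
$$\tilde A(x)=\int\nabla^2L_g(x-t)\,dY(t)=A(x)+\nu\,\xi(x),\qquad \nu=\sigma g^{-(d+4)/2}.$$
Here $A=\nabla^2(L_g*m)$ is positive semidefinite. To describe the noise, take an orthonormal basis of the span of the functions $\partial_i\partial_jL$. Translation and dilation turn it into an orthonormal basis of the span $V$ of the $\partial_i\partial_jL_g(x-\cdot)$. Its integrals against $dW$ form a standard normal vector $Z$, and $\xi(x)$ is a fixed linear function of $Z$. In particular, the law of $\xi(x)$ does not depend on $x,g,\sigma$ or $m$.

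A *plug-in selector* consists of a number $0<g\le1/4$ and a Borel map $\Phi$ from symmetric matrices to positive definite matrices. Both may depend on $\sigma$, $d$ and $p$. The resulting estimate is
$$\hat m(x)=\hat m_{\hat H(x)}(x),\qquad \hat H(x)=\Phi(\tilde A(x)).$$
The selector is *diagonal* if all values of $\Phi$ are diagonal.

We write $\|\cdot\|$ for the operator norm, $\preceq$ for the order of symmetric matrices, and $|\tilde A|=(\tilde A^2)^{1/2}$. Positive constants $c,C$ depend only on $d,p,K,L$ and on the fixed tuning constants of an explicit rule. We also put
$$q=dp/2,\qquad g_0=\sigma^{2/(d+4)}.$$

The first result adapts the conditioning argument of Gijbels and Mammen (their Proposition 1; we use the numbering of the discussion paper version). Our lower bound retains the variance term.

**Proposition 1.** *For every plug-in selector, $m\in\mathcal M$ and $x$, with $b=b(x,\hat H(x))$ and $s=s(\hat H(x))$,*
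$$c\,E\big[(b+s)^p\,\mathbf 1(|Z|\le1)\big]\le E|\hat m(x)-m(x)|^p\le C\,E\big[b^p+(1+|Z|)^ps^p\big].\tag{2.2}$$

To decide whether a selector is rate optimal we need $R^*$. For $p=2$ the following rate is classical. We have not found the multivariate statement for general $p$, so we prove it.

**Proposition 2.** *Let $\rho^*=4/(d+4)$ for $p\le d+4$, and $\rho^*=2(p+d)/\{p(d+2)\}$ for $p\ge d+4$. For small $\sigma$,*
$$c\,\sigma^{p\rho^*}\le R^*\le C\,\sigma^{p\rho^*}(\log1/\sigma)^{1+p/2}.$$

## 3 Bandwidth selection without rotation

For $k\ge1$ define
$$\rho(k)=\frac{(p+1)(q+k)}{(p+1)(q+k)+q^2},\qquad g(k)=\sigma^{pq/\{(p+1)(q+k)+q^2\}}.$$
Fix $0<\delta\le1/8$, put $\hat S(x)=I+|\tilde A(x)|/\nu$, and consider the scalar selector
$$\hat H(x)=\delta g\,\|\hat S(x)\|^{-\beta}I.\tag{3.1}$$

**Theorem 1.** *Suppose* (K1). *The infimum of $R(\hat m)$ over all diagonal plug-in selectors is of exact order*
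$$\sigma^{p\min\{4/(d+4),\,\rho(1)\}}.$$
*This order is attained by (3.1) with $\beta=p/(p+1+q)$ and $g=\min\{g_0,g(1)\}$. A rate optimal diagonal selector exists if and only if*
$$dp(p-1)\le2(p+1).\tag{3.2}$$

So separate bandwidths for the coordinates do not improve on the rate of a single bandwidth. For squared loss and $d\ge4$ the best risk is of order $\sigma^{6(d+1)/(d^2+3d+3)}$, against the minimax order $\sigma^{8/(d+4)}$.

## 4 Bandwidth selection with rotation

We now let the axes of the window follow the eigenvectors of the pilot:
$$\hat H(x)=\delta g\,\{\det\hat S(x)\}^{-\beta}\,\hat S(x)^{-\theta},\qquad\beta\ge0,\quad0\le\theta\le\tfrac12.\tag{4.1}$$

**Theorem 2.** *Suppose* (K1), *and let $g=\gamma g_0$ with fixed $\gamma>0$. If*
$$\beta+\theta\ge\frac{p-1}{p+1}\qquad\text{and}\qquad d\beta+\theta\le\frac2p,\tag{4.2}$$
*then the selector (4.1) satisfies $R(\hat m)\le C\sigma^{4p/(d+4)}$ for small $\sigma$, and it is rate optimal.*

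Take $\beta=0$ and $\theta=2/5$. For $d=1$ this is, within constant factors, the truncated bandwidth in Theorem 5 of Gijbels and Mammen. The same formula, read as a matrix power, is therefore rate optimal in every dimension for $p\le7/3$. The choice $\hat H=\delta g\hat S^{-1/2}$ works in every dimension for $p\le3$. A small determinant factor extends the range a little further, and no other function of the pilot can go beyond that.

**Theorem 3.** *Suppose* (K1), *and put*
$$p_d=\frac32+\frac12\sqrt{9+\frac{16}{d+1}},\qquad\text{so that }(d+1)p_d(p_d-3)=4.$$

*(a) The selector (4.1) with $g=g_0$, $\theta=1/2$ and $\beta=(p_d-3)/(2p_d+2)$ is rate optimal for all $1\le p\le p_d$.*

*(b) If $p_d<p<\infty$, there is an $\epsilon>0$ such that, for small $\sigma$, every plug-in selector satisfies $R(\hat m)\ge\sigma^{-\epsilon}R^*$.*

For $p>p_d$ and $d\ge2$ we do not determine the exact order of the best full matrix selector.

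Gijbels and Mammen showed in their Theorem 2 that an oversmoothed pilot spoils their rule. The last result shows that no other formula can repair this, and that undersmoothing fails too.

**Theorem 4.** *Suppose* (K1) *and $p>1$. If a plug-in selector satisfies $R(\hat m)=O(\sigma^{4p/(d+4)})$, then $g/g_0$ is bounded away from zero and infinity as $\sigma\to0$.*

## 5 Proofs

**Proof of Proposition 1.** Let $P$ be the orthogonal projection onto $V$. Given $Z$, the matrix $\hat H(x)$ is fixed and $\hat m(x)-m(x)$ is normal. Its mean differs from $b$ by at most $|Z|s$. Its variance is $s^2-\sigma^2\|PK_{\hat H}(x-\cdot)\|_2^2$. This gives the upper bound.

Every unit vector $\varphi\in V$ has integral zero, so its negative part does not vanish. By compactness and scale invariance, $\|\varphi_+\|_2\le1-c$ for all such $\varphi$. Since $K_H\ge0$, it follows that $\|PK_H(x-\cdot)\|_2\le(1-c)\|K_H\|_2$ for every $H$. The conditional standard deviation is thus at least $cs$. A normal variable with mean $a$ and standard deviation $v$ has $p$th absolute moment at least $c(|a|+v)^p$. On $\{|Z|\le1\}$ we have $b\le|a|+s$, and the lower bound follows. □

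**Proof of Proposition 2.** Put $h=\sigma^{2/(d+2)}$. Then $\sigma^{p\rho^*}=\max\{g_0^{2p},h^{p+d}\}$.

For the lower bound, add to $\frac12\sqrt{1+|x|^2}$ any subset of $cg_0^{-d}$ disjointly supported smooth bumps in $B$, of width $g_0$ and height $cg_0^2$. These functions lie in $\mathcal M$, and each bump has $L_2$ norm $O(\sigma)$. Assouad's lemma gives $R^*\ge cg_0^{2p}$. The functions $|x|$ and $\max\{|x|,h\}$ have $L_2$ distance $O(\sigma)$, so the two-point bound gives $R^*\ge ch^{p+d}$. See Tsybakov (2009, Chapter 2) for both tools.

For the upper bound we use an upper confidence limit, as in Dümbgen (2003). Let $\mathcal H$ be the set of symmetric matrices with entries in $\sigma\mathbb Z$ and eigenvalues in $[\sigma,5d]$. With $z=C_1\sqrt{\log(1/\sigma)}$, put
$$\check m(x)=\min_{H\in\mathcal H}\{\hat m_H(x)+zs(H)\},\qquad e(x)=\min_{H\in\mathcal H}\{b(x,H)+s(H)\}.$$
Let $M=\max_{\mathcal H}|\hat m_H(x)-E\hat m_H(x)|/s(H)$. Since $b\ge0$,
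$$-(M-z)_+\max_{\mathcal H}s(H)\le\check m(x)-m(x)\le(1+M+z)\,e(x).$$
Both the cardinality of $\mathcal H$ and $\max s(H)$ are bounded by powers of $1/\sigma$. For large $C_1$, Gaussian tail bounds give
$$E|\check m(x)-m(x)|^p\le Cz^pe(x)^p+C\sigma^p.\tag{5.1}$$

If $H$ is positive definite and $\|H\|\le\sqrt{2d}$, rounding the entries of $H+(d+1)\sigma I$ gives $H'\in\mathcal H$ with $H\preceq H'$ and $\|H'-H\|\le C\sigma$. As $m$ is Lipschitz, $e(x)\le b(x,H)+s(H)+C\sigma$. The choice $H=hI$ shows that $e(x)\le Ch$.

We next bound the distribution function of $e$. The change of variables is borrowed from Klartag (2006). Fix $\sigma\le t\le1$ and consider the log-concave densities
$$\pi_y(v)\propto\exp\big[\{\langle y,v\rangle-m(v)-|v|^2/2\}/t\big],\qquad y\in\mathbb R^d,$$
with mean $x(y)$ and covariance $\Sigma$. This is a regular exponential family with full support. Hence $y\mapsto x(y)$ is a diffeomorphism of $\mathbb R^d$, with Jacobian matrix $\Sigma/t$. Integration by parts gives $y-x(y)=\int\nabla m\,\pi_y$, so $|y-x(y)|\le1$. Regarding $\Sigma$ as a function of $x$, we obtain
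$$\int_Bt^d(\det\Sigma)^{-1}dx\le\operatorname{vol}(2B).\tag{5.2}$$

A log-concave density $f$ with mean zero and identity covariance satisfies $f(v)\ge2^{-d}f(0)$ for $|v|\le1/9$ (Lovász and Vempala, 2007, Theorem 5.14). With $H_x=\Sigma^{1/2}/9$ this gives $\Delta(x,v)+|v|^2/2\le dt$ for $v\in H_xB$. Thus $b(x,H_x)\le dt$ and $\|H_x\|\le\sqrt{2d}$. By (5.2), $\int_Bs(H_x)^4dx\le C\sigma^4t^{-d}$. Markov's inequality yields
$$\operatorname{vol}\{x\in B:e(x)>Ct\}\le C\sigma^4t^{-d-4}.$$
Consequently
$$\int_Be^p\le Cg_0^{2p}+C\sigma^4\int_{g_0^2}^ht^{p-d-5}dt\le C\max\{g_0^{2p},h^{p+d}\}\log(1/\sigma).$$
Insert this in (5.1). □

The theorems follow from two lemmas, one for upper and one for lower bounds.

**Lemma 1.** *Put $S=I+A/\nu$, $r=\nu g^2$ and*
$$\alpha=\max\{p-(p+1)(\beta+\theta),\ (d\beta+\theta)p/2\}.$$
*For the selector (4.1) let $N(\cdot)=\det(\cdot)$. For (3.1) let $N(\cdot)=\|\cdot\|$ and $\theta=0$. In both cases, for $0<g\le1/4$ and $m\in\mathcal M$,*
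$$E\int_B|\hat m-m|^p\le Cr^p\int_{2B}N(S(x))^\alpha dx.$$

**Proof.** Put $\zeta=1+\|\xi(x)\|$. Since $A\succeq0$, the negative part of $\tilde A$ has norm at most $\nu\|\xi\|$. Therefore
$$\zeta^{-1}S\preceq\hat S\preceq3\zeta S.\tag{5.3}$$
Because $r=\sigma g^{-d/2}$,
$$s(\hat H)^p=Cr^pN(\hat S)^{q\beta}(\det\hat S)^{p\theta/2}\le C\zeta^Cr^pN(S)^\alpha.$$
This settles the variance term in (2.2).

For the bias put $\bar b(x,H)=\sup_{|y|\le1}\Delta(x,Hy)\ge b(x,H)$. This quantity increases with the ellipsoid $HB$. By convexity, $\bar b(x,\tau H)\le\tau\bar b(x,H)$ for $0<\tau\le1$. Regard $\nabla^2m$ as a positive semidefinite matrix measure. We claim that
$$\bar b(x,H)\le\frac C{\det H}\int_{x+2HB}\operatorname{tr}\{H\,\nabla^2m(dy)\,H\}.\tag{5.4}$$
By mollification we may assume that $m$ is smooth. The function $f(y)=\Delta(x,Hy)$ is convex and nonnegative, with $f(0)=0$. Each value of $f$ is at most its mean over the surrounding unit ball, and $f(y)\le\langle\nabla f(y),y\rangle$. Hence
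$$\sup_Bf\le C\int_{2B}\langle\nabla f(y),y\rangle\,dy=C\int_{2B}\frac{4-|y|^2}2\operatorname{tr}\nabla^2f(y)\,dy.$$
A change of variables gives (5.4).

Let $Q\subset Q'$ be concentric closed balls of radii $g/8$ and $g/2$. Let $G$ be positive definite with $\|G\|\le3g/16$, and put $T=\operatorname{tr}\{G\,\nabla^2m(Q')\,G\}$. For $x\in Q$ we have $x+2GB\subset Q'$. From (5.4) and Fubini's theorem, for $0<\tau\le1$,
$$\int_Q\bar b(x,\tau G)\,dx\le C\tau^2T,\qquad\sup_{x\in Q}\bar b(x,\tau G)\le C\tau T/\det G.$$
Together these give
$$\int_Q\bar b(x,\tau G)^pdx\le C\tau^{p+1}T^p(\det G)^{1-p}.\tag{5.5}$$

Put $A_Q=g^{-d}\nabla^2m(Q')\min_{|y|\le5/8}L(y)$. Then $A_Q\preceq A(x)$ for all $x\in Q$. For a given value of $\zeta$ define
$$S_Q=I+\frac{A_Q}{\nu\zeta},\quad D=N(S_Q),\quad G=\delta g(S_Q/2)^{-\theta},\quad\tau=\min\{1,N(S_Q/2)^{-\beta}\}.$$
Note that $\|G\|\le\sqrt2g/8\le3g/16$.

By (5.3) and $\hat S\succeq I$, we have $\hat S\succeq S_Q/2$. Since $2\theta\le1$, the power $2\theta$ preserves the matrix order (the Löwner–Heinz inequality). Hence $\hat H^2\preceq\tau^2G^2$, that is, $\hat HB\subset\tau GB$. Moreover,
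$$\tau\le CD^{-\beta},\qquad\det G\ge cg^dD^{-\theta},\qquad T\le C\zeta rg^d\operatorname{tr}S_Q^{1-2\theta}\le C\zeta rg^dD^{1-2\theta}.$$
Also $1\le D\le N(S(x))$ on $Q$. So for each fixed value of $\zeta$, (5.5) gives
$$\int_Q\bar b(x,\tau G)^pdx\le C\zeta^pr^pg^dD^{p-(p+1)(\beta+\theta)}\le C\zeta^pr^p\int_QN(S(x))^\alpha dx.$$
The law of $\zeta$ is the same at every $x$ and has all moments. Integrating against it gives
$$\int_QE\,b(x,\hat H(x))^pdx\le Cr^p\int_QN(S)^\alpha.$$
Finally, cover $B$ by balls $Q\subset2B$ with bounded overlap and apply (2.2). □

**Lemma 2.** *Put $w=(p+1)/(p+1+q)$. Every plug-in selector satisfies, for $\sigma\le1$,*
$$R(\hat m)\ge c\min\{\sigma^pg^{-q},\sigma^{pw}\}\tag{5.6}$$
*and, whenever $1\le\mu\le\lambda\le1/g$,*
$$R(\hat m)\ge\frac c{\lambda\mu^{d-1}}\min\Big\{\lambda^pg^{2p},\ (\lambda^pg^{p-1})^{1-w}\big(\sigma^p(\mu/\lambda)^{k-1}\big)^w\Big\}.\tag{5.7}$$
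*Here $k=1+(d-1)p/4$ in general, and one may take $k=1$ for a diagonal selector.*

**Proof.** Let $\xi^*$ have the conditional law of $\xi(x)$ given $|Z|\le1$. By (2.2),
$$E|\hat m(x)-m(x)|^p\ge cE\{b(x,H)^p+s(H)^p\},\qquad H=\Phi(A(x)+\nu\xi^*).\tag{5.8}$$
We use two elementary facts. First,
$$a_1\eta^{p+1}+a_2\eta^{-q}\ge a_1^{1-w}a_2^w\qquad(a_1,a_2,\eta>0).\tag{5.9}$$
Second, for any $H$ and unit vector $u$, the set of $y$ with $|\langle u,Hy\rangle|\ge|Hu|/2$ has $K$-probability at least $c$.

*Proof of (5.6).* Let $H=\Phi(\nu\xi^*)$ and $\eta=\max_j|He_j|$, where $e_1,\dots,e_d$ is the standard basis. By Hadamard's inequality, $\det H\le\eta^d$. So $m=0$ gives $R\ge c\sigma^pE\eta^{-q}$.

For $m(x)=|x_j|$ we have $A(x)=0$ when $|x_j|>g$. Also $\Delta(x,v)=(|v_j|-|x_j|)_+$, so $b(x,H)\ge c|He_j|$ when $|x_j|\le|He_j|/4$. If $|He_j|\ge8g$, both conditions hold on a subset of $B$ of volume at least $c\min\{|He_j|,1\}$. Averaging over these $d+1$ functions gives
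$$R\ge cE\big[\sigma^p\eta^{-q}+\min\{\eta,1\}^{p+1}\mathbf 1(\eta\ge8g)\big].$$
Now (5.6) follows from (5.9).

*Proof of (5.7).* Gijbels and Mammen use a piecewise linear interpolant of a parabola to prove their Theorem 2. We use a randomized version of it along a direction which the pilot cannot identify.

Fix any orthonormal basis $e_1,\dots,e_d$, and let $A_0=\operatorname{diag}(\lambda,\mu,\dots,\mu)$ in this basis. Let $u_1=e_1$. For $j\ge2$ let $u_j$ be the unit vector in the direction of $e_1+\sqrt{\mu/\lambda}\,e_j$. Each $u\in\{u_1,\dots,u_d\}$ satisfies
$$\lambda u^TA_0^{-1}u\le2,\qquad\text{equivalently}\qquad\lambda uu^T\preceq2A_0.$$
Fix such a $u$. For symmetric $U$ put $A_U=\frac16A_0^{1/2}UA_0^{1/2}$.

Let $\chi$ be the function of period one with $\chi(t)=t(1-t)/2$ on $[0,1]$. Then $\chi''$ consists of unit masses at the integers minus Lebesgue measure. Let $\ell$ be the one-dimensional marginal density of $L$, and put
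$$\omega(t)=\sum_{i\in\mathbb Z}\ell(t-i)-1,\qquad\kappa=\frac1{4(1+\sup|\omega|)}.$$
Draw $U$ uniformly from the symmetric matrices with $\|U-3I\|\le1$, and independently draw $\phi$ uniformly from $[0,1]$. Define
$$F(x)=\tfrac12x^TA_Ux+\tfrac16\kappa\lambda g^2\chi(\langle u,x\rangle/g+\phi).$$
This function is the sum of two convex parts. One is a quadratic with Hessian $A_U-\frac16\kappa\lambda uu^T\succeq\frac16A_0$. The other is a piecewise linear function of $\langle u,x\rangle$, whose slope jumps by $\frac16\kappa\lambda g$ on each hyperplane $\langle u,x\rangle/g+\phi\in\mathbb Z$.

Let $m\in\mathcal M$ be the supremum of the affine minorants of $F$ with slope of norm at most one. Then $m=F$ wherever $F$ has a subgradient of norm at most one. Put
$$X_U=\{x:|A_Ux|\le1/6\},\qquad\mathcal E=\{v:v^TA_0v\le\lambda g^2\}\supset gB.$$
Since $\frac13A_0\preceq A_U\preceq\frac23A_0$, we have $X_U\subset B$ and $\operatorname{vol}X_U\ge c/(\lambda\mu^{d-1})$. For $v\in\mathcal E$,
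$$|A_Uv|^2\le\|A_U\|\,v^TA_Uv\le(\tfrac23\lambda g)^2\le(\tfrac23)^2.$$
The periodic term in $F$ has slope at most $1/6$. Hence $m=F$ on $x+\mathcal E$ for every $x\in X_U$.

Fix $x$, and let $\psi$ be the fractional part of $\langle u,x\rangle/g+\phi$. It is uniform on $[0,1)$ and independent of $U$. If $x\in X_U$, then
$$A(x)=A_{U+U'},\qquad U'=\kappa\,\omega(\psi)\,\lambda A_0^{-1/2}uu^TA_0^{-1/2},\qquad\|U'\|\le\tfrac12.\tag{5.10}$$
We claim that for $x\in X_U$ and every $H$, with $\eta_u=\min\{|Hu|,g\}$,
$$b(x,H)\ge c\lambda g\,\eta_u\,\mathbf 1\{\psi\le\eta_u/(4g)\}.\tag{5.11}$$
Indeed, if the indicator is one, a crease of $F$ lies within distance $\eta_u/4$ of $x$. Consider $v=Hy$ with $|\langle u,v\rangle|\ge\eta_u/2$. If $v\in\mathcal E$, that crease gives $\Delta(x,v)\ge c\lambda g\eta_u$. If $v\notin\mathcal E$, shrink $v$ to the boundary of $\mathcal E$. This does not increase $\Delta(x,v)$, and the quadratic part then gives $\Delta(x,v)\ge\lambda g^2/12\ge c\lambda g\eta_u$. Such $y$ have $K$-probability at least $c$, which proves (5.11).

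Insert (5.10) and (5.11) in (5.8), and average over $U$ and $\phi$. The resulting expression depends on $x$ only through $\mathbf 1(x\in X_U)$, because the law of $(U,\psi,\xi^*)$ is the same for all $x$. Integration over $x$ therefore gives a factor of at least $c/(\lambda\mu^{d-1})$.

Let $U^*$ be uniform on $\{\|U-3I\|\le1/2\}$. Given $\psi$, the law of $U+U'$ is at least $2^{-d(d+1)/2}$ times the law of $U^*$. At the cost of a constant we may thus replace $H$ by
$$H^*=\Phi(A_{U^*}+\nu\xi^*).$$
This matrix is independent of $\psi$, and its law does not depend on $u$. Integrating over $\psi$ and averaging over $u_1,\dots,u_d$ gives
$$R\ge\frac c{\lambda\mu^{d-1}}E\big[\lambda^pg^{p-1}\min\{\eta,g\}^{p+1}+s(H^*)^p\big],\qquad\eta=\max_j|H^*u_j|.$$

Now $|H^*e_1|\le\eta$ and $|H^*e_j|\le3\sqrt{\lambda/\mu}\,\eta$ for $j\ge2$. By Hadamard's inequality,
$$s(H^*)^p\ge c\sigma^p(\mu/\lambda)^{(d-1)p/4}\eta^{-q}.$$
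For a diagonal selector choose the basis with $e_1=d^{-1/2}(1,\dots,1)$. Then $\|H^*\|\le\sqrt d\,\eta$, so $s(H^*)^p\ge c\sigma^p\eta^{-q}$. In either case (5.7) follows, by (5.9) if $\eta\le g$ and from the first term if $\eta>g$. □

**Proof of Theorem 1.** We first show that, for $k$ as in Lemma 2,
$$R(\hat m)\ge c\,\sigma^{p\rho(k)}.\tag{5.12}$$
Taking $\lambda=1/g$ and $\mu=1$ in (5.7) gives
$$R\ge c\min\{g^{p+1},(\sigma^pg^k)^w\}.\tag{5.13}$$
The number $g_1=g(k)\le1$ satisfies
$$\sigma^pg_1^{-q}=(\sigma^pg_1^k)^w=\sigma^{p\rho(k)},\qquad g_1^{p+1+q}\ge\sigma^p.$$
So (5.12) follows from (5.6) if $g\le g_1$, and from (5.13) if $g\ge g_1$. With $k=1$, and with the bound $R^*\ge cg_0^{2p}$ from Proposition 2, this proves the lower bound of the theorem. Note also that
$$\rho(k)<4/(d+4)\quad\Longleftrightarrow\quad(p+1)(q+k)<dp^2.\tag{5.14}$$
For $k=1$ this says exactly that (3.2) fails.

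For the upper bound, the stated $\beta$ gives $\alpha=pq/(p+1+q)$ in Lemma 1. Thus $\alpha\le1$ is equivalent to (3.2), and also to $g_0\le g(1)$. Since $|\nabla(L_g*m)|\le1$, the divergence theorem gives $\int_{2B}\|A\|\le\int_{2B}\operatorname{tr}A\le C$. Writing $A$ as the convolution of $\nabla L_g$ with $\nabla m$ gives $\|A\|\le C/g$.

If $\alpha\le1$, then $g=g_0$ and $\nu=1$, and Lemma 1 gives $R\le Cg_0^{2p}$. If $\alpha>1$, then $g=g(1)$, $\nu=g^{1/\alpha-1}$ and $r=\sigma^{\rho(1)}$. In that case
$$\int_{2B}\|S\|^\alpha\le C(1+\nu^{-\alpha}g^{1-\alpha})\le C,$$
so $R\le C\sigma^{p\rho(1)}$.

For $p\le d+4$ the last assertion now follows from Proposition 2. For $p>d+4$, condition (3.2) fails, and the proof of Theorem 3(b) below shows that no selector is rate optimal. □

**Proof of Theorem 2.** Here $\nu$ is constant and $r=\nu\gamma^2g_0^2$. Condition (4.2) says that $\alpha\le1$. Since $\det S\ge1$, Lemma 1 reduces the claim to a bound on $\int_{2B}\det S$.

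The matrix $S$ is the Jacobian matrix of the map
$$x\mapsto x+\nu^{-1}\nabla(L_g*m)(x).$$
A map of this type underlies the approximation of convex bodies in Dudley (1974). It is the gradient of a strictly convex function, hence injective, and it sends $2B$ into $(2+1/\nu)B$. Therefore
$$\int_{2B}\det S(x)\,dx\le\operatorname{vol}\{(2+1/\nu)B\}.$$
This proves $R\le Cg_0^{2p}$. Rate optimality follows from $R^*\ge cg_0^{2p}$. □

**Proof of Theorem 3.** (a) At $p=p_d$ the stated $\beta$ and $\theta$ give equality in both parts of (4.2). Both inequalities persist for smaller $p$, so Theorem 2 applies.

(b) For $k=1+(d-1)p/4$, the condition in (5.14) reads $(d+1)p(p-3)>4$. Hence $\rho(k)<\rho^*$ when $p_d<p\le d+4$. In this range the claim follows from (5.12) and Proposition 2.

Let $p>d+4$ and $h=\sigma^{2/(d+2)}$. Then $\sigma^p=h^{p+q}$ and $\sigma^{p\rho^*}=h^{p+d}$. If $g\le h^{1-1/p}$, then (5.6) gives
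$$R\ge c\min\{h^{p+d/2},h^{p+1-w}\}.$$
If $g\ge h^{1-1/p}$, then (5.7) with $\lambda=\mu=1/g$ gives
$$R\ge cg^{d-1}\min\{g^{p+1},(\sigma^pg)^w\}\ge ch^{p+d}(g/h)^w\ge ch^{p+d-w/p}.$$
Both bounds exceed $h^{p+d}$ by a fixed power of $1/\sigma$, which absorbs the logarithm in Proposition 2. □

**Proof of Theorem 4.** Put $a=(p-1)(1-w)>0$. Then $\sigma^{pw}=g_0^{2p-a}$ and $\sigma^pg^{-q}=g_0^{2p}(g_0/g)^q$. From (5.6), and from (5.7) with $\lambda=\mu=1$, we obtain
$$\frac R{g_0^{2p}}\ge c\min\{(g_0/g)^q,\ g_0^{-a}\},\qquad\frac R{g_0^{2p}}\ge c\min\{(g/g_0)^{2p},\ (g/g_0)^a\}.$$
If the left-hand side stays bounded, the first inequality bounds $g_0/g$ and the second bounds $g/g_0$. □
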